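# The Smallest Confidence Ellipsoid Based on the Adaptive LASSO Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly valid confidence sets based on the consistently tuned adaptive LASSO estimator are governed by a set $\mathcal M$ defined by $k$ quadratic inequalities. We ask for the smallest ellipsoid containing it. Under uniform tuning the answer is a multiple of the least squares ellipsoid, for every design. The proof constructs a probability measure on the corners of $\mathcal M$ whose second moments are Shapley values of the regressors. Under componentwise tuning, the smallest volume corresponds to a uniform tuning parameter between the geometric and the arithmetic mean of the given ones, and both bounds are sharp. We also express the shortest confidence interval for a linear contrast through a spectral norm. Under uniform tuning, its suitably normalized length lies between $1$ and $\sqrt k$, and it is NP-hard to distinguish values below $k^\eta$ from values above $\sqrt{k-k^\eta}$.

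## 1 Introduction

> Mathematics is the art of giving the same name to different things.
>
> *Henri Poincaré*

The adaptive LASSO estimator of Zou (2006) can be tuned to select the correct model with probability tending to 1. Pötscher (2009) showed that this property forces confidence sets to be large, and Pötscher and Schneider (2010) found the shortest intervals for orthogonal regressors. For a general limiting Gram matrix $\mathbf C$, Amann (2018) and Amann and Schneider (2023) identified the set

$$\mathcal M=\{m\in\mathbb R^k: m_j(\mathbf Cm)_j\le\lambda_j\text{ for all }j\},$$

where $\lambda$ contains the relative sizes of the tuning parameters. After scaling and centring, slightly larger sets have asymptotic infimal coverage 1 and slightly smaller sets have coverage 0. Reichold and Schneider (2025) carried the construction over to cointegrating regressions.

In general $\mathcal M$ is not convex, whereas in practice one reports ellipsoids and intervals. Adding the $k$ inequalities, as in Section 3.3 of Amann (2018), gives

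$$\mathcal M\subseteq\Big\{m: m'\mathbf Cm\le\sum_j\lambda_j\Big\}.\tag{1}$$

Amann and Schneider (2023) note that the corners of $\mathcal M$ lie on the boundary of such an ellipsoid. This does not make the ellipsoid small, as a thin rectangle inscribed in a circle shows. It seems not to have been asked how much is lost in (1).

Under uniform tuning the corners of $\mathcal M$ are known in convex geometry as the *inverse eigenvectors* of $\mathbf C$ (Leung, Li and Rakesh, 2007; Ambrus, 2026). They underlie the solution of the polarization problem by Martínez and Ortega-Moreno (2026). Ouimet and Greaves (2026) and Ambrus (2026) showed that the corners carry a probability measure with second moment matrix $\operatorname{diag}(\lambda_j/\mathbf C_{jj})$. The resulting lower bound on the volume of an enclosing ellipsoid is sharp only for orthogonal regressors, and it is off by an arbitrarily large factor under collinearity.

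In this paper we use an orthogonality relation of Ouimet and Greaves (2026) to construct a different measure, whose second moment matrix under uniform tuning is $\mathbf C^{-1}$. It follows that **for every design, the ellipsoid in (1) is the smallest one containing $\mathcal M$ if and only if the tuning is uniform**. We obtain sharp bounds for all other positive tunings and a sharp lower bound on the length of the interval for every contrast. In contrast to the smallest ellipsoid, the shortest interval for a single coefficient turns out to be NP-hard even to approximate.

Section 2 fixes the setting and Section 3 constructs the measure. Section 4 treats enclosing ellipsoids and widths of $\mathcal M$, and Section 5 translates these results into statements on confidence sets. Section 6 concludes. The appendix contains one auxiliary lemma.

## 2 Setting

### 2.1 Model assumptions

We consider $y=\mathbf X_n\beta+\varepsilon$ with $\beta\in\mathbb R^k$ under the following conditions.

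i. The errors are independent and identically distributed with mean 0 and variance $\sigma^2\in(0,\infty)$.

ii. The matrix $\mathbf X_n\in\mathbb R^{n\times k}$ is non-random and has rank $k$, and $\mathbf X_n'\mathbf X_n/n$ converges to a positive definite matrix $\mathbf C$.

iii. The tuning parameters $\lambda_{n,j}$ are non-random. Their maximum $\lambda_n^*$ satisfies $\lambda_n^*\to\infty$ and $\lambda_n^*/n\to0$, and $\lambda_{n,j}/\lambda_n^*\to\lambda_j>0$ for all $j$.

We write $\rho_n=\sqrt{\lambda_n^*/n}$. Uniform tuning corresponds to $\lambda=\mathbf 1$.

### 2.2 The estimator and its confidence set

The adaptive LASSO estimator $\hat\beta_n^{\mathrm A}$ minimizes

$$\|y-\mathbf X_nb\|^2+2\sum_j\lambda_{n,j}\hat w_{n,j}|b_j|.$$

Here $\hat w_{n,j}=1/|\hat\beta^{\mathrm{LS}}_{n,j}|$ if this component of the least squares estimator is non-zero, and $\hat w_{n,j}=0$ otherwise. By Theorem 22 of Amann (2018), every open set $\mathcal O\supseteq\mathcal M$ satisfies

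$$\lim_{n\to\infty}\inf_{\beta}\mathbb P_\beta(\hat\beta_n^{\mathrm A}-\beta\in\rho_n\mathcal O)=1.\tag{2}$$

Sections 3 and 4 are deterministic. There we allow any positive definite $\mathbf C$ and any $\lambda\in(0,\infty)^k$, writing $\mathcal M(\mathbf C,\lambda)$ where necessary.

### 2.3 Notation

Let $[k]=\{1,\dots,k\}$ and $\Lambda=\operatorname{diag}(\lambda)$, and let $e_j$ be the $j$-th unit vector. We omit braces around single indices and write $\triangle$ for the symmetric difference. For $S\subseteq[k]$, let $\mathbf C_S$ be the principal submatrix of $\mathbf C$, with $\det\mathbf C_\emptyset=1$. Let $\mathbf G_S$ be the $k\times k$ matrix obtained by padding $(\mathbf C_S)^{-1}$ with zeros. For $j\notin T$ put

$$\delta_{j,T}=\frac{\det\mathbf C_{T\cup j}}{\det\mathbf C_T},\qquad v_{j,T}=\frac{e_j-\mathbf G_T\mathbf Ce_j}{\sqrt{\delta_{j,T}}}.$$

The vector $v_{j,T}$ represents regressor $j$, adjusted for the regressors in $T$ and normalized, as in Berk et al. (2013). Block inversion gives

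$$\mathbf G_{T\cup j}-\mathbf G_T=v_{j,T}v_{j,T}'.\tag{3}$$

## 3 Properties of the corners

> One must always invert.
>
> *attributed to Carl Jacobi*

We call the elements of

$$\mathcal V=\{m: m_j(\mathbf Cm)_j=\lambda_j\text{ for all }j\}$$

the corners of $\mathcal M$. Note that $\mathcal V=-\mathcal V$. The first assertion below is well known; see Ouimet and Greaves (2026).

**Lemma 1.** The set $\mathcal V$ consists of one point in each open orthant. Moreover, $\operatorname{conv}\mathcal M=\operatorname{conv}\mathcal V$.

**Proof** The corners are the critical points of $\frac12m'\mathbf Cm-\sum_j\lambda_j\log|m_j|$. On each open orthant this function is strictly convex and tends to $\infty$ at the boundary and at infinity. This proves the first assertion.

By (1), $\mathcal M$ is compact. It therefore suffices to show that no $m\in\mathcal M\setminus\mathcal V$ is an extreme point of $\operatorname{conv}\mathcal M$. The set $J=\{j:m_j(\mathbf Cm)_j=\lambda_j\}$ has fewer than $k$ elements, so some $u\ne\mathbf 0$ satisfies $u_j(\mathbf Cm)_j+m_j(\mathbf Cu)_j=0$ for all $j\in J$. For these $j$ we have $(\mathbf Cu)_j=-\lambda_ju_j/m_j^2$ and hence

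$$(m+tu)_j\big(\mathbf C(m+tu)\big)_j=\lambda_j-t^2\lambda_ju_j^2/m_j^2\le\lambda_j.$$

The other constraints are strict at $m$. Thus $m\pm tu\in\mathcal M$ for small $t$. ❑

### 3.1 Corners and submodels

There are $2^k$ corners and $2^k$ submodels. The following functions link them.

**Definition 2.** For $S\subseteq[k]$ and $m\in\mathcal V$ let

$$\chi_S(m)=\sqrt{\det\mathbf C_S}\,\prod_{j\in S}\frac{m_j}{\sqrt{\lambda_j}},\qquad \mu(m)=\Big(\sum_S\chi_S(m)^2\Big)^{-1}.$$

The next lemma and its proof are due to Ouimet and Greaves (2026, proof of Theorem 1).

**Lemma 3.** The functions $\chi_S$, $S\subseteq[k]$, form an orthonormal basis of $L^2(\mathcal V,\mu)$.

**Proof** For $m,\tilde m\in\mathcal V$ let $D=\operatorname{diag}(m_j\tilde m_j/\lambda_j)$. Expansion in principal minors gives

$$\sum_S\chi_S(m)\chi_S(\tilde m)=\det(I+D\mathbf C).$$

The corner equations imply $D\mathbf C(m-\tilde m)=-(m-\tilde m)$, so the determinant vanishes if $m\neq\tilde m$. Hence the square matrix $(\sqrt{\mu(m)}\,\chi_S(m))_{m,S}$ has orthonormal rows, and therefore orthonormal columns. ❑

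The known second moment identity is the case of singletons $S$. We will use all submodels, through the observation that multiplication by $m$ adds or removes exactly one regressor.

**Proposition 4.** *For all $m\in\mathcal V$ and $S\subseteq[k]$,*

$$\chi_S(m)\,m=\sum_{j=1}^k\sqrt{\lambda_j}\;\chi_{S\triangle j}(m)\;v_{j,S\setminus j}.\tag{4}$$

**Proof** We have $\mathbf G_Se_j=\mathbf 0$ for $j\notin S$ and $(I-\mathbf G_S\mathbf C)e_j=\mathbf 0$ for $j\in S$. Therefore

$$m=\mathbf G_S\mathbf Cm+(I-\mathbf G_S\mathbf C)m=\sum_{j\in S}(\mathbf Cm)_j\,\mathbf G_Se_j+\sum_{j\notin S}m_j\sqrt{\delta_{j,S}}\,v_{j,S}.$$

We multiply by $\chi_S(m)$ and treat the two sums separately. For $j\notin S$, Definition 2 gives

$$\chi_S(m)\,m_j\sqrt{\delta_{j,S}}=\sqrt{\lambda_j}\,\chi_{S\cup j}(m).$$

For $j\in S$ let $T=S\setminus j$. Equation (3) and the corner equation $(\mathbf Cm)_j=\lambda_j/m_j$ give, respectively,

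$$\mathbf G_Se_j=\frac{v_{j,T}}{\sqrt{\delta_{j,T}}},\qquad \chi_S(m)(\mathbf Cm)_j=\sqrt{\lambda_j\delta_{j,T}}\,\chi_T(m).$$

Substitution yields (4). ❑

### 3.2 A measure with Shapley moments

**Definition 5.** Let $w_S=|S|!\,(k-|S|)!/(k+1)!$ and

$$\nu(m)=\mu(m)\sum_Sw_S\,\chi_S(m)^2,\qquad m\in\mathcal V.$$

Furthermore, let

$$\Phi_j=\sum_{T\subseteq[k]\setminus j}\frac{|T|!\,(k-1-|T|)!}{k!}\,(\mathbf G_{T\cup j}-\mathbf G_T),\qquad\Sigma=\sum_{j=1}^k\lambda_j\Phi_j.$$

The number $c'\Phi_jc$ is the value of player $j$, in the sense of Shapley (1953), in the game $S\mapsto c'\mathbf G_Sc$. If $c$ contains the covariances of the regressors with a response, it is the familiar share of explained variance assigned to regressor $j$ (Grömping, 2007).

**Theorem 6.** *The weights $\nu$ define a probability measure on $\mathcal V$ with $\nu(-m)=\nu(m)>0$ and*

$$\sum_{m\in\mathcal V}\nu(m)\,mm'=\Sigma.$$

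*The matrix $\Sigma$ is positive definite. If $\lambda=\mathbf 1$, then $\Sigma=\mathbf C^{-1}$.*

**Proof** Positivity and symmetry are clear. Each of the $k+1$ possible sizes of $S$ contributes $1/(k+1)$ to $\sum_Sw_S$, so $\nu$ has mass 1 by Lemma 3.

The sets $S\triangle j$, $j\in[k]$, are distinct. Proposition 4 and Lemma 3 therefore give

$$\sum_m\mu(m)\chi_S(m)^2\,mm'=\sum_j\lambda_j\,v_{j,S\setminus j}v_{j,S\setminus j}'.$$

Multiply by $w_S$ and sum over $S$. For $j\notin T$, the term $\lambda_jv_{j,T}v_{j,T}'$ arises from $S=T$ and from $S=T\cup j$. Its total coefficient is

$$w_T+w_{T\cup j}=\frac{|T|!\,(k-1-|T|)!}{k!}.$$

Together with (3), this proves the moment identity.

The same coefficient is the probability that $T$ is the set of predecessors of $j$ in a uniformly random ordering of $[k]$. For an ordering $\pi$, let $T(\pi,j)$ be that set, and let $\mathbf V_\pi$ have $j$-th column $v_{j,T(\pi,j)}$. Then

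$$\Sigma=\frac1{k!}\sum_\pi\mathbf V_\pi\Lambda\mathbf V_\pi',\qquad\mathbf V_\pi\mathbf V_\pi'=\mathbf G_{[k]}-\mathbf G_\emptyset=\mathbf C^{-1},\tag{5}$$

where the second identity follows by telescoping (3) along $\pi$. The remaining claims follow from (5). ❑

**Remark.** Let $u_1,\dots,u_k$ be a basis of $\mathbb R^k$ with Gram matrix $\mathbf C$, and let $\lambda=\mathbf 1$. The local maximizers of $|\prod_j\langle u_j,x\rangle|$ on the unit sphere are the points $x=k^{-1/2}\sum_jm_ju_j$ with $m\in\mathcal V$. Under $\nu$ they have second moment matrix $I/k$, so they form a decomposition of the identity in the sense of John (1948). The decomposition of Ambrus (2026) concerns their coefficient vectors $m$ instead.

## 4 Size of the set $\mathcal M$

> Nothing at all takes place in the universe in which some rule of maximum or minimum does not appear.
>
> *Leonhard Euler*

### 4.1 The smallest ellipsoid

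We begin with the standard averaging argument behind John's criterion.

**Lemma 7.** Let $R\in\mathbb R^{d\times k}$ have rank $d$. Every ellipsoid containing $R\mathcal V$ has at least the volume of $\{u:u'(R\Sigma R')^{-1}u\le d\}$. Equality is possible only for this ellipsoid itself.

**Proof** Write the ellipsoid as $\{u:(u-a)'A(u-a)\le d\}$ with $A$ positive definite. Inserting $u=Rm$ and averaging with respect to $\nu$ gives

$$\operatorname{tr}(AR\Sigma R')+a'Aa\le d.$$

The inequality of arithmetic and geometric means, applied to the eigenvalues of $A^{1/2}R\Sigma R'A^{1/2}$, yields $\det(AR\Sigma R')\le1$. Equality forces $a=\mathbf 0$ and $A=(R\Sigma R')^{-1}$. The volume is proportional to $(\det A)^{-1/2}$, which proves the claim. ❑

**Theorem 8.** *For every positive definite $\mathbf C$, the unique ellipsoid of minimal volume containing $\mathcal M(\mathbf C,\mathbf 1)$ is $\{m:m'\mathbf Cm\le k\}$.*

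**Proof** This ellipsoid contains $\mathcal M$ by (1). Now apply Lemma 7 with $R=I$ and $\Sigma=\mathbf C^{-1}$. ❑

For general $\lambda$, define the *effective tuning parameter* $\ell=\ell(\mathbf C,\lambda)$ by requiring that the smallest ellipsoid containing $\mathcal M$ has the volume of $\{m:m'\mathbf Cm\le k\ell\}$. By Theorem 8, it is the uniform tuning parameter that leads to the same volume. Let $\lambda_{\mathrm{geo}}$ and $\bar\lambda$ be the geometric and arithmetic means of the $\lambda_j$.

**Theorem 9.** *For all $\mathbf C$ and $\lambda$,*

$$\lambda_{\mathrm{geo}}\le\det(\mathbf C\Sigma)^{1/k}\le\ell(\mathbf C,\lambda)\le\bar\lambda.$$

*Furthermore:*

*(a) $\ell=\lambda_{\mathrm{geo}}$ if and only if $\mathbf C_{ij}=0$ whenever $\lambda_i\ne\lambda_j$.*

*(b) $\ell=\bar\lambda$ if and only if all $\lambda_j$ are equal.*

*(c) $\sup_{\mathbf C}\ell(\mathbf C,\lambda)=\bar\lambda$ for every $\lambda$.*

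**Proof** Each matrix $\mathbf V_\pi\Lambda\mathbf V_\pi'$ in (5) has determinant $\det\Lambda/\det\mathbf C$. Concavity of $\log\det$ gives the first inequality. The second follows from Lemma 7 and the third from (1).

(a) Suppose $\ell=\lambda_{\mathrm{geo}}$. By strict concavity, all matrices $\mathbf V_\pi\Lambda\mathbf V_\pi'$ coincide. Compare two orderings that begin with $i,j$ and with $j,i$ and agree afterwards. By (3), the difference of their matrices is

$$(\lambda_j-\lambda_i)(\mathbf G_{\{i,j\}}-\mathbf G_i-\mathbf G_j).$$

Its $(i,j)$ entry is $(\lambda_i-\lambda_j)\mathbf C_{ij}/\det\mathbf C_{\{i,j\}}$, which must vanish.

Conversely, under the stated condition $\Lambda$ and $\mathbf C$ commute, so $\Lambda^{-1}\mathbf C$ is symmetric and positive definite. The ellipsoid $\{m:m'\Lambda^{-1}\mathbf Cm\le k\}$ contains $\mathcal M$ and shows that $\ell\le\lambda_{\mathrm{geo}}$.

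(b) If all $\lambda_j$ are equal, the two means coincide. Otherwise choose $i,j$ with $\lambda_i<\lambda_j$ and put

$$D=\frac{e_ie_i'}{\lambda_i}-\frac{e_je_j'}{\lambda_j},\qquad A_t=\mathbf C+\frac t2(D\mathbf C+\mathbf CD).$$

For small $t>0$ the matrix $A_t$ is positive definite, and all $m\in\mathcal M$ satisfy

$$m'A_tm=\sum_l(1+tD_{ll})\,m_l(\mathbf Cm)_l\le\sum_l(1+tD_{ll})\lambda_l=k\bar\lambda.$$

The derivative of $\log\det A_t$ at $0$ is $\operatorname{tr}D>0$. Hence $\ell<\bar\lambda$.

(c) For $\tau>0$ let $W$ be the $k\times k$ matrix with entries $W_{ij}=(\tau j)^{i-1}$, and take $\mathbf C=W'W$. Then $W\mathbf G_SW'$ is the orthogonal projector onto the span of the columns in $S$.

Let $s=|S|$. The first $s$ rows of these columns form the product of $\operatorname{diag}(1,\tau,\dots,\tau^{s-1})$ and a fixed invertible Vandermonde matrix. Multiplying the columns from the right by the inverse of this product gives a basis whose upper block is $I_s$ and whose other entries are $O(\tau)$. As $\tau\to0$, the projector therefore converges to $\sum_{i\le s}e_ie_i'$.

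In the definition of $\Phi_j$, each size of $T$ has total weight $1/k$. Thus $W\Phi_jW'\to I/k$ for every $j$, and $\det(\mathbf C\Sigma)=\det(W\Sigma W')\to\bar\lambda^k$. ❑

**Remark.** Using $\mu$ in place of $\nu$ would give only $\ell\ge\lambda_{\mathrm{geo}}(\det\mathbf C/\prod_j\mathbf C_{jj})^{1/k}$. Theorem 9 removes the second factor, which can be arbitrarily small.

### 4.2 Widths

For $c\in\mathbb R^k$ let $h(c)=\max_{m\in\mathcal M}c'm$, so that the smallest interval containing $c'\mathcal M$ is $[-h(c),h(c)]$. Let $H_j(c)$ be the symmetric matrix, indexed by the subsets of $[k]$, with entry $c'v_{j,T}$ at $(T,T\cup j)$ and at $(T\cup j,T)$ for every $T\not\ni j$, and zeros elsewhere. Put

$$\Delta_j(c)=\max_{T\not\ni j}(c'v_{j,T})^2.$$

**Theorem 10.** *The eigenvalues of $H(c)=\sum_j\sqrt{\lambda_j}\,H_j(c)$ are the numbers $c'm$, $m\in\mathcal V$, and $h(c)$ is the spectral norm of $H(c)$. Moreover,*

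$$\sum_j\lambda_j\,c'\Phi_jc\;\le\;h(c)^2\;\le\;k\bar\lambda\;c'\mathbf C^{-1}c,\tag{6}$$

$$\max_j\sqrt{\lambda_j\Delta_j(c)}\;\le\;h(c)\;\le\;\sum_j\sqrt{\lambda_j\Delta_j(c)}.\tag{7}$$

*In particular, $c'\mathbf C^{-1}c\le h(c)^2\le k\,c'\mathbf C^{-1}c$ if $\lambda=\mathbf 1$.*

**Proof** By (4), the vector $(\chi_S(m))_S$ is an eigenvector of $H(c)$ with eigenvalue $c'm$. By Lemma 3 these $2^k$ vectors form a basis. Lemma 1 and the symmetry of $\mathcal V$ give

$$h(c)=\max_{m\in\mathcal V}|c'm|=\|H(c)\|.$$

The lower bound in (6) is the average of $(c'm)^2$ under $\nu$. The upper bound follows from (1).

For (7), note that the spectral norm dominates the modulus of every entry. Also, after reordering its indices, $H_j(c)$ is block diagonal with $2\times2$ blocks and has norm $\sqrt{\Delta_j(c)}$. The triangle inequality completes the proof. ❑

**Remark.** For $\lambda=\mathbf 1$, the lower bound in (6) is attained at $c=e_j$ when $\mathbf C$ is diagonal. It states that $\operatorname{conv}\mathcal M$ contains $\{m:m'\mathbf Cm\le1\}$. The convex hull is needed here: the maximum of $m_j(\mathbf Cm)_j$ on that ellipsoid is $\frac12\big(1+\sqrt{\mathbf C_{jj}(\mathbf C^{-1})_{jj}}\big)$, so $\mathcal M$ itself contains it only for diagonal $\mathbf C$.

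### 4.3 Complexity of the width

For uniform tuning define

$$\kappa(\mathbf C)=\frac{h(e_1)}{\sqrt{(\mathbf C^{-1})_{11}}}\in[1,\sqrt k].$$

The upper end corresponds to projecting the ellipsoid of Theorem 8. The next result shows that it is hard even to tell the two ends of this range apart.

**Theorem 11.** *Fix $\eta\in(0,1/3]$. Given a rational positive definite matrix of order $k$, it is NP-hard to distinguish $\kappa\le k^\eta$ from $\kappa\ge\sqrt{k-k^\eta}$.*

**Proof** We reduce from PARTITION, which is NP-complete (Karp, 1972): given positive integers $z_1,\dots,z_r$, decide whether $\sum_is_iz_i=0$ for some signs $s_i$. Encoding such problems in degenerate sets of columns is an idea used by Khachiyan (1995).

Put $Z=\sum_iz_i$, $p=2r+2$, $N=p^{\lceil1/\eta\rceil}$ and $B=4NZ$. Write $m=(a,b,x)\in\mathbb R^p$ with $x=(x_1^+,x_1^-,\dots,x_r^+,x_r^-)$, and define a positive definite matrix $\mathbf C$ by

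$$m'\mathbf Cm=a^2+\frac{b^2+\|x\|^2}{B^2}+B^6\sum_i(x_i^++x_i^--a)^2+B^6\Big(\sum_iz_i(x_i^+-x_i^-)+\frac{a-b}{B^2}\Big)^2.$$

Let $\lambda_2=N$ and $\lambda_j=1$ for $j\ne2$. Lemma 14 in the appendix gives, in polynomial time, a rational matrix $\tilde{\mathbf C}$ of order $k=N+p-1$ with

$$\kappa(\tilde{\mathbf C})=\frac{h(e_1)}{\sqrt{(\mathbf C^{-1})_{11}}},$$

where $h$ refers to $\mathcal M(\mathbf C,\lambda)$. Note that $p\le k^\eta$. Also $k\ge64$, so the two alternatives in the theorem exclude each other.

Let $q(S)=(\mathbf G_S)_{11}$. If $1\notin S$, then $q(S)=0$. Otherwise $1/q(S)$ is the minimum of $m'\mathbf Cm$ over all $m$ supported in $S$ with $a=1$. Hence $q$ is non-decreasing and $0\le q\le1$. By (3),

$$\Delta_j(e_1)=\max_{T\not\ni j}\big(q(T\cup j)-q(T)\big).$$

To evaluate $\Delta_2(e_1)$, let $1\in T$ and $2\notin T$. We distinguish three cases.

*Case 1: $T$ misses both coordinates of some pair $x_i^\pm$.* Then $q(T\cup2)\le B^{-6}\le N^{-2}$.

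*Case 2: $T$ meets every pair and contains both coordinates of some pair $i_0$.* Set $a=1$ and $b=0$. In every other pair, set one available coordinate to 1 and the other coordinate to 0. Choose $x_{i_0}^\pm$ so that both terms with factor $B^6$ vanish. Then $|x_{i_0}^+-x_{i_0}^-|\le Z$, and so

$$\|x\|^2\le r-1+\tfrac12(1+Z^2)\le2Z^2.$$

It follows that $1/q(T)\le1+1/(8N^2)$ and $q(T)\ge1-N^{-2}$. In particular, $q([p])\ge1-N^{-2}$.

*Case 3: $T$ contains exactly one coordinate $x_i^{s_i}$ of each pair.* Put $\zeta=\sum_is_iz_i$. For $m$ supported in $T\cup2$ with $a=1$, write $x_i^{s_i}=1+\xi_i$ and $\theta=\zeta+(1-b)/B^2$. Since $1+\sum_iz_i^2\le2Z^2$, the Cauchy–Schwarz inequality gives

$$\theta^2\le2Z^2\Big(\|\xi\|^2+\big(\theta+\sum_is_iz_i\xi_i\big)^2\Big).$$

Consequently,

$$m'\mathbf Cm\ge b^2/B^2+8N^2(B^2\zeta+1-b)^2.\tag{8}$$

If $\zeta\ne0$, then $|b|\ge B^2/2$ or $|B^2\zeta+1-b|\ge1$. In either case the right-hand side of (8) is at least $N^2$, so $q(T\cup2)\le N^{-2}$.

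If $\zeta=0$, then (8) with $b=0$ gives $q(T)\le1/(8N^2)$. The choice $b=1$, $\xi=\mathbf 0$ gives

$$1/q(T\cup2)\le1+(1+r)/B^2\le1+1/(8N^2).$$

Thus $q(T\cup2)-q(T)\ge1-N^{-2}$.

We now combine the cases. If a partition exists, the lower bound in (7) and $q([p])\le1$ give

$$\kappa(\tilde{\mathbf C})^2\ge N(1-N^{-2})\ge N-1=k-p\ge k-k^\eta.$$

If none exists, then $\Delta_2(e_1)\le N^{-2}$, and so $\lambda_2\Delta_2(e_1)\le1/N\le q([p])$. For all other $j$ we have $\lambda_j\Delta_j(e_1)\le q([p])$ by monotonicity. The upper bound in (7) gives $\kappa(\tilde{\mathbf C})\le p\le k^\eta$. ❑

## 5 Confidence sets

> The purpose of computing is insight, not numbers.
>
> *Richard Hamming*

### 5.1 Optimal ellipsoids and intervals

We return to the assumptions of Section 2.1. Let $R\in\mathbb R^{d\times k}$ have rank $d$. A *convex rule* for $R\beta$ assigns a convex set $\mathcal K_n(b)\subseteq\mathbb R^d$ to every $n$ and $b\in\mathbb R^k$, with measurable coverage events. The reported set is $\mathcal K_n(\hat\beta_n^{\mathrm A})$, so its centre, shape and size may all depend on the estimate. We call

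$$\liminf_{n\to\infty}\inf_\beta\mathbb P_\beta\big(R\beta\in\mathcal K_n(\hat\beta_n^{\mathrm A})\big)$$

the *level* of the rule. Following the idea of Pötscher (2009), we obtain lower bounds from parameters that the estimator sets to zero.

**Proposition 12.** *(a) If a convex rule has positive level and $0<t<1$, then $\mathcal K_n(\mathbf 0)\supseteq t\rho_nR\mathcal M$ for all large $n$.*

*(b) If $\mathcal K\supseteq R\mathcal M$ is compact and convex and $t>1$, then $R\hat\beta_n^{\mathrm A}-t\rho_n\mathcal K$ has level 1.*

**Proof** (a) Fix $m\in\mathcal V$ and let $\beta_n=t\rho_nm$. Since $\sqrt n\rho_n\to\infty$, we have $\hat\beta_n^{\mathrm{LS}}/\rho_n\to tm$ in probability. In particular, with probability tending to 1 no component of $\hat\beta_n^{\mathrm{LS}}$ vanishes. The normal equations give

$$\frac{|\hat\beta_{n,j}^{\mathrm{LS}}|\,|(\mathbf X_n'y)_j|}{\lambda_{n,j}}\xrightarrow{p}\frac{t^2m_j(\mathbf Cm)_j}{\lambda_j}=t^2<1.$$

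With probability tending to 1 we therefore have $|(\mathbf X_n'y)_j|\le\lambda_{n,j}\hat w_{n,j}$ for all $j$. This is the optimality condition for $\hat\beta_n^{\mathrm A}=\mathbf 0$.

If $R\beta_n\notin\mathcal K_n(\mathbf 0)$ for infinitely many $n$, the level would thus be 0. As $\mathcal V$ is finite, $\mathcal K_n(\mathbf 0)$ contains $t\rho_nR\mathcal V$ for all large $n$, and Lemma 1 gives the claim.

(b) The origin is an interior point of $R\mathcal M$, so $\mathcal K$ lies in the interior of $t\mathcal K$. Apply (2) to the preimage of that interior under $R$. ❑

The set $\mathcal K_n(\mathbf 0)$ is reported with probability tending to 1 under the sequences in this proof. Its size is therefore a lower bound on the worst-case size of the rule.

**Theorem 13.** *Suppose $\lambda_{n,j}=\lambda_n$ for all $j$, and let $\mathcal E_n=\{u:\|\mathbf X_nu\|^2\le k\lambda_n\}$.*

*(a) For every $t>1$ the ellipsoid $\hat\beta_n^{\mathrm A}+t\mathcal E_n$ has level 1. Every rule of positive level that reports ellipsoids for $\beta$ satisfies*

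$$\liminf_{n\to\infty}\frac{\operatorname{vol}\mathcal K_n(\mathbf 0)}{\operatorname{vol}\mathcal E_n}\ge1.$$

*(b) Let $c\ne\mathbf 0$. For every $t>1$ the interval $c'\hat\beta_n^{\mathrm A}\pm t\rho_nh(c)$ has level 1. Every rule of positive level that reports intervals for $c'\beta$ satisfies*

$$\liminf_{n\to\infty}\frac{\operatorname{length}\mathcal K_n(\mathbf 0)}{2\sqrt{\lambda_n\,c'(\mathbf X_n'\mathbf X_n)^{-1}c}}\ge\frac{h(c)}{\sqrt{c'\mathbf C^{-1}c}}\ge1.$$

**Proof** We have $\rho_n^{-1}\mathcal E_n=\{m:m'(\mathbf X_n'\mathbf X_n/n)m\le k\}$ and $\mathbf X_n'\mathbf X_n/n\to\mathbf C$. Part (a) follows from Proposition 12 with $R=I$ and Theorem 8. Part (b) follows from Proposition 12 with $R=c'$ and Theorem 10. ❑

Part (b) shows that no design contains a contrast that escapes the cost of consistent tuning. The half-length is asymptotically at least $\sqrt{\lambda_n}/\sigma$ least squares standard errors, which is the one-dimensional value found by Pötscher and Schneider (2010).

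**Remark.** The lower bounds use only the event $\hat\beta_n^{\mathrm A}=\mathbf 0$. They apply equally to rules based on the least squares refit in the selected model.

**Remark.** If a proper subset $U$ of the components is not penalized, as is usual for an intercept, the set of Amann (2018) carries the constraints $(\mathbf Cm)_j=0$ for $j\in U$. Eliminating $m_U$ leaves a set of the form studied here, with $\mathbf C$ replaced by the Schur complement of $\mathbf C_U$. Sections 3 and 4 then apply to the penalized components.

### 5.2 Illustration

Let $k=3$ and $\lambda=\mathbf 1$, and let $\mathbf C$ have unit diagonal and off-diagonal entries $1/2$. The corners and their weights are as follows.

| Corners | Number | $\mu(m)$ | $\nu(m)$ |
|---|---|---|---|
| $\pm(1,1,1)/\sqrt2$ | 2 | $8/25$ | $7/50$ |
| $\pm(2,2,-3)/\sqrt3$ and permutations | 6 | $3/50$ | $3/25$ |

Under $\mu$ the second moment matrix is the identity. Under $\nu$ it has diagonal entries $3/2$ and off-diagonal entries $-1/2$, and so equals $\mathbf C^{-1}$. Equal weights would not work, since they give diagonal entries $37/24$. Finally, $h(e_1)=\sqrt3$ and $\kappa=\sqrt2$, strictly between the bounds $1$ and $\sqrt3$.

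## 6 Conclusion

> We can only see a short distance ahead, but we can see plenty there that needs to be done.
>
> *Alan Turing*

The shape of $\mathcal M$ depends on the design in a complicated way, but under uniform tuning its smallest enclosing ellipsoid always has the least squares shape. The reason is that its corners can be weighted so that their second moments are Shapley values, and these add up to $\mathbf C^{-1}$. The same measure gives sharp bounds under componentwise tuning and for linear contrasts. The shortest interval has an exact spectral description, but unless P = NP its length cannot be approximated in polynomial time within a factor $k^{1/2-\epsilon}$, for any fixed $\epsilon>0$.

For non-uniform tuning we have bounded the smallest ellipsoid without identifying it in general. The designs in the proof of Theorem 11 are badly conditioned, and we leave open how well $\kappa$ can be approximated when the condition number is bounded.

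## A Appendix

The following lemma shows that integer tuning parameters can be imitated by uniform tuning with additional regressors.

**Lemma 14.** Let $\mathbf C$ be positive definite of order $p$, let $\lambda_1,\dots,\lambda_p$ be positive integers, and put $k=\sum_j\lambda_j$. Split $[k]$ into consecutive groups of sizes $\lambda_j$, and let $P\in\mathbb R^{p\times k}$ sum the coordinates within each group. Put $Q=I-P'\Lambda^{-1}P$ and $\tilde{\mathbf C}=P'\mathbf CP+Q$. Then $\tilde{\mathbf C}$ is positive definite, and

$$P\tilde{\mathbf C}^{-1}P'=\mathbf C^{-1},\qquad P\,\mathcal M(\tilde{\mathbf C},\mathbf 1)=\mathcal M(\mathbf C,\lambda).$$

In particular, if $\lambda_1=1$, then both sets have the same value of $h(e_1)$, and $(\tilde{\mathbf C}^{-1})_{11}=(\mathbf C^{-1})_{11}$.

**Proof** Since $PP'=\Lambda$, the matrix $Q$ is the orthogonal projector onto the kernel of $P$. Hence $\tilde{\mathbf C}$ is positive definite and $\tilde{\mathbf C}P'\Lambda^{-1}=P'\mathbf C$. This gives the first identity.

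For $m\in\mathcal M(\mathbf C,\lambda)$ put $\tilde m=P'\Lambda^{-1}m$. Then $P\tilde m=m$, and every $i$ in group $j$ satisfies

$$\tilde m_i(\tilde{\mathbf C}\tilde m)_i=m_j(\mathbf Cm)_j/\lambda_j\le1.$$

Conversely, let $\tilde m\in\mathcal M(\tilde{\mathbf C},\mathbf 1)$ and $m=P\tilde m$. The matrix $Q$ is block diagonal with positive semidefinite blocks $Q_j$. Let $\tilde m_{(j)}$ be the subvector of group $j$. Summing the constraints over this group gives

$$m_j(\mathbf Cm)_j+\tilde m_{(j)}'Q_j\tilde m_{(j)}\le\lambda_j.$$

Hence $m\in\mathcal M(\mathbf C,\lambda)$. ❑
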